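\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\bS}{\boldsymbol{\Sigma}}
\newcommand{\win}{\mathbf{w}_{\mathrm{in}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\capa}{cap}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sech}{sech}

\title{A Potential-Theoretic View of Echo State Networks:\\ From a Lower Bound for All Feature Maps to Optimal Reservoirs}
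\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how far the risk of an Echo State Network (ESN) can be lowered by changing its feature map. For the teacher with impulse response $a^t$, $|a|<1$, write the optimally regularized excess risk from $N$ samples as $\cC(a)\,\sigma^2\log N/(2N)$. We prove that:
(i) for every feature map, linear or not, the set $\{\cC\le c\}$ has Green capacity at most $c$, even if an oracle tunes the regularization separately for each teacher;
(ii) this is the only obstruction, since every regular profile obeying it is achieved by a linear ESN with $O(\log N)$ neurons; and
(iii) Gaussian reservoirs, including leaky and partially symmetric ones, meet the bound with equality.
For these reservoirs we also find the variance and the exponents of the bias and of the optimal regularization. Finally, over geometric teachers of all memory lengths up to the input length $T$, the best worst-case excess risk of any feature map is asymptotic to $\sigma^2\log T\log N/(\pi^2N)$.
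\end{abstract}

\section{Introduction}

An Echo State Network (ESN) passes a signal through a fixed recurrent system and fits a ridge readout to the resulting state. Its performance is therefore set by two choices, the feature map and the regularization. Random matrix theory describes this performance for several standard reservoirs \cite{couillet}. In a teacher--student model, Moakher, Tiomoko, Louart and Liao \cite{source,companion} give a bias--variance formula for a general fixed feature map. They specialize it to linear ESNs, propose a formula for the optimal regularization, and find that ESNs beat ridge regression on geometric teachers with short memory. These results evaluate a given feature map. They leave open how much better another one could be.

For approximation alone, the answer is classical. The best span of $n$ linear filters for systems with poles in a given region is described by Blaschke products \cite{fisher,silva}. Li, Lu, Mo and Chen \cite{li} obtain the optimal exponential rate of the worst-case identification bias and poles that attain it. Random and logarithmically spaced poles are studied in \cite{jere,cao}, and spectral filtering handles all positive real poles with polylogarithmically many features \cite{hazan}. The lower bounds in this line of work concern a limited number of linear states. They do not apply to wide or nonlinear reservoirs, whose complexity is controlled by the ridge penalty.

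On the statistical side, the rate $\log N/N$ is familiar for exponentially decaying impulse responses and analytic functions \cite{goldenshluger,golubev}. Lower bounds for all kernel methods usually take one of two forms. Those for linear estimators \cite{donoho,hayakawa} need one estimator for all targets, so they do not cover a regularization tuned to the teacher. Dimension bounds \cite{kamath,hsu} allow such tuning, but they are uninformative here, because our teachers lie very near a space of dimension much smaller than $N$.

We give a lower bound that has neither restriction and has the sharp constant. It rests on a deterministic inequality between leave-one-out residuals at two regularization levels. To our knowledge, the resulting description of all achievable risk profiles is new even for linear reservoirs.

\paragraph*{Contributions.}
\begin{enumerate}
\item We characterize the risk profiles achievable by fixed feature maps through one capacity inequality (Theorem~\ref{thm:law}).
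\item We compute the optimally tuned risk of finite Gaussian reservoirs (Theorem~\ref{thm:gauss}) and show that no feature map dominates them, except on a set of zero capacity (Corollary~\ref{cor:pareto}).
\item We find the sharp minimax risk over feature maps for the geometric teachers of \cite{source} with unrestricted memory length (Theorem~\ref{thm:long}).
\end{enumerate}

\paragraph*{Notation.}
We write $\D$ for the open unit disc, $\|\cdot\|$ for Euclidean and operator norms, and $s_k(\cdot)$ for the $k$th largest singular value. The transpose $^\top$ never conjugates. A quantity is \emph{negligible} if it is $O(N^{-p})$ for every $p$.

\section{Problem Setup and Assumptions}

We use the model of \cite{source}, with the input $\mb u=(u_0,\dots,u_{T-1})^\top$ indexed by lag, so that $u_0$ is the latest sample.

\begin{definition}[\textbf{Teacher with Pole $a$}]
Labels are $y=\bt^\top\mb u+\epsilon$, where $\epsilon$ is independent of $\mb u$, centered, and of fixed variance $\sigma^2>0$. The teacher with pole $a$ is $\bt_a=(a^t)_{0\le t<T}$.
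\end{definition}

\begin{definition}[\textbf{Feature Map}]
A feature map is any measurable $F\colon\R^T\to\R^n$. Both $F$ and $n$ may depend on $N$. A \emph{linear ESN} is a map $F(\mb u)=\mb S\mb u$ with
\[
\mb S=[\win,\mb W\win,\dots,\mb W^{T-1}\win],\qquad \mb W\in\R^{n\times n},\quad \win\in\R^n .
\]
\end{definition}

\paragraph*{Training by Ridge Regression.}
Given $N$ independent pairs $(\mb u_i,y_i)$ and $\lambda>0$, the readout $\hat{\mb w}$ minimizes $\frac1N\sum_i|y_i-\mb w^\top F(\mb u_i)|^2+\lambda\|\mb w\|^2$. On a fresh input $\mb u$, its excess risk is
\[
\cE(\bt,\lambda)=\E\,|\hat{\mb w}^\top F(\mb u)-\bt^\top\mb u|^2=\cB^2(\bt,\lambda)+\cV(\lambda).
\]
Here $\cB^2$ is the error with noiseless labels and $\cV$ is the error for $\bt=\mb 0$. If $F$ is drawn at random, we condition on it.

For complex $\bt$ we allow complex readouts, so that $\cB^2$ is the sum of its values on the real and imaginary parts. Thus $\cE(\bt_a,\lambda)$ is the excess risk on the real damped oscillation $\sqrt2\,|a|^t\cos(t\arg a+\phi)$, averaged over the phase $\phi$.

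\begin{definition}[\textbf{Learning Constant}]
Let $\cE_\star(\bt)=\inf_{\lambda>0}\cE(\bt,\lambda)$. The learning constant of a sequence of feature maps at $a\in\D$ is
\[
\cC(a)=\limsup_{N\to\infty}\frac{\cE_\star(\bt_a)}{r_N},\qquad r_N=\frac{\sigma^2\log N}{2N}.
\]
\end{definition}
\noindent
By Fatou's lemma, $\cE$ is jointly lower semicontinuous. Hence the sets $\{a:\cE_\star(\bt_a)<x\}$ are $\sigma$-compact and $\cC$ is Borel.

\begin{assumption}[\textbf{Inputs}]
$\mb u\sim\mathcal N(\mb 0,\bS_u)$, and the eigenvalues of $\bS_u$ lie in $[1/\kappa,\kappa]$ for a fixed $\kappa\ge1$.
\end{assumption}

\begin{assumption}[\textbf{Asymptotics}]
$N\to\infty$ and $T/\log N\to\infty$.
\end{assumption}
\noindent
Both assumptions hold throughout. They allow correlated inputs and include the proportional regime $T\asymp N$. By the second, $\bt_a$ differs negligibly from the infinite sequence $\mb k_a=(a^t)_{t\ge0}\in\ell^2$, uniformly on compact subsets of $\D$.

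\section{Main Theoretical Results}

We first recall some potential theory \cite[Section II.5]{saff}, \cite{tsuji}. Let
\[
b(z,a)=\frac{z-a}{1-\bar az},\qquad g(z,a)=-\log|b(z,a)|>0,\qquad I(\mu)=\iint g\,d\mu\,d\mu .
\]
The \emph{Green capacity} $\capa A$ of a Borel set $A\subset\D$ is the supremum of $1/I(\mu)$ over probability measures with compact support in $A$, with $\capa\emptyset=0$. For compact $E$, put $I_E=1/\capa E$. If $I_E<\infty$, there is a unique minimizing measure $\mu_E$, and its potential $U_E(z)=\int g(z,\cdot)\,d\mu_E$ is at most $I_E$ on $\D$. If $\Phi$ maps $\D\setminus E$ conformally onto $\{s<|\zeta|<1\}$, with $s>0$ and the unit circles corresponding, then
\begin{equation}\label{eq:ring}
I_E=\log(1/s),\qquad U_E=-\log|\Phi|\ \text{ off }E,\qquad U_E=I_E\ \text{ on }E .
\end{equation}

\subsection{The Capacity Law}

\begin{theorem}[\textbf{Achievable Learning Constants}]\label{thm:law}
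\leavevmode
\begin{enumerate}
\item[(i)] Every sequence of feature maps satisfies
\[
\capa\{a\in\D:\cC(a)\le c\}\le c\qquad\text{for all }c>0 .
\]
\item[(ii)] Let $K\subset\D$ be compact and let $\Gamma\colon K\to[0,\infty)$ be bounded and lower semicontinuous, both invariant under complex conjugation. Suppose that $\capa\{\Gamma\le c\}\le c$ for all $c>0$. Then there are linear ESNs, with spectral radius below one and $n=O(\log N)$, such that $\cE_\star(\bt_a)\le(\Gamma(a)+o(1))\,r_N$ uniformly on $K$.
\end{enumerate}
\end{theorem}

The difficulty in (i) is that $\lambda$ depends on the teacher, so a nonlinear feature map might use $\lambda$ to encode the pole. The next lemma rules this out. It shows that whatever is learned at one regularization level is also learned at every smaller level, with a loss controlled by the variance there.

\begin{lemma}[\textbf{Comparison of Leave-One-Out Residuals}]\label{lem:loo}
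Let $\mb K$ be positive semidefinite. For $\nu>0$ let $\mb G_\nu=(\mb K+\nu\mb I)^{-1}$, let $\mb D_\nu$ be its diagonal part, and put $\mb R_\nu=\mb D_\nu^{-1}\mb G_\nu$ and $\mb L_\nu=\mb I-\mb R_\nu$. If $0<\nu\le\nu'$, then
\[
\|\mb R_{\nu}\mb y\|\le(2+\|\mb L_{\nu}\|)\,\|\mb R_{\nu'}\mb y\|\qquad\text{for every }\mb y .
\]
\end{lemma}
\begin{proof}
Put $\mb r=\mb R_{\nu'}\mb y$. The identity $\mb G_\nu=\mb G_{\nu'}+(\nu'-\nu)\mb G_\nu\mb G_{\nu'}$ gives
\[
\mb R_\nu\mb y=\mb D_\nu^{-1}\mb D_{\nu'}\mb r+\mb R_\nu\,(\nu'-\nu)\mb D_{\nu'}\mb r .
\]
The diagonal matrices $\mb D_\nu^{-1}\mb D_{\nu'}$ and $(\nu'-\nu)\mb D_{\nu'}$ have entries in $[0,1]$, and $\|\mb R_\nu\|\le1+\|\mb L_\nu\|$.
\end{proof}

It follows that every direction in which the teachers differ by somewhat more than $N^{-1/2}$ costs a full $\sigma^2/N$.

\begin{proposition}[\textbf{Lower Bound under Oracle Tuning}]\label{prop:dim}
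Fix $\eta>0$. Let $1\le m\le\log^3N$, and let $\boldsymbol\Theta=[\bt^{(1)},\dots,\bt^{(m)}]\in\mathbb C^{T\times m}$ satisfy $s_m(\boldsymbol\Theta)\ge N^{-1/2+\eta}$. Then, uniformly over feature maps,
\[
\max_j\cE_\star(\bt^{(j)})\ge(1-o(1))\,\sigma^2m/N .
\]
\end{proposition}
\begin{proof}
Draw $N+1$ independent inputs, as the rows of $\mb U$, and let $\mb K$ be the Gram matrix of their features. By block inversion, $(\mb L_{N\lambda}\mb y)_i$ is the ridge prediction at the $i$th input from the other $N$ labels. Exchangeability therefore gives
\begin{equation}\label{eq:loo}
(N+1)\,\cE(\bt,\lambda)=\E\|\mb R_{N\lambda}\mb U\bt\|^2+\sigma^2\,\E\|\mb L_{N\lambda}\|_F^2 .
\end{equation}
Suppose the claim fails. Then for some $\delta>0$, along a subsequence, there are feature maps and $\lambda_1,\dots,\lambda_m$ with $(N+1)\cE(\bt^{(j)},\lambda_j)\le(1-\delta)\sigma^2m$. Let $\mb L$ and $\mb R$ correspond to the smallest $\lambda_j$, and put $Z^2=\sum_j\|\mb R_{N\lambda_j}\mb U\bt^{(j)}\|^2$. By \eqref{eq:loo},
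\begin{equation}\label{eq:contra}
\E\|\mb L\|_F^2\le(1-\delta)m,\qquad \E Z^2\le\sigma^2m^2 .
\end{equation}

Let $\mb Y=\mb U\boldsymbol\Theta$. The real and imaginary parts of the teachers span a space of dimension at most $2m$. On it, the sample covariance of the inputs has mean squared Frobenius error $O(m^2/N)$. Hence $s_m(\mb Y)\ge N^\eta/\sqrt{2\kappa}$ with probability tending to one. On this event $\mb P=\mb Y\mb Y^+$ is an orthogonal projector of rank $m$. Applying Lemma~\ref{lem:loo} to each column of $\mb Y$ gives
\[
\|\mb R\mb P\|_F\le\|\mb R\mb Y\|_F\,\|\mb Y^+\|\le(2+\|\mb L\|)\,Z\sqrt{2\kappa}\,N^{-\eta}.
\]
By \eqref{eq:contra}, this tends to zero in probability. Since $\|\mb L\|_F\ge\|\mb L\mb P\|_F\ge\sqrt m-\|\mb R\mb P\|_F$, we get $\E\|\mb L\|_F^2\ge(1-o(1))m$, which contradicts \eqref{eq:contra}.
\end{proof}

We need two more tools, both standard. Identify a function $f$ in the Hardy space $H^2$ with its Taylor coefficients $\mb f\in\ell^2$, so that $\mb f^\top\mb k_a=f(a)$. Multiplication by a Blaschke product $\prod_ib(\cdot,z_i)$ is an isometry of $H^2$. \emph{Fekete points} of an infinite compact set $E\subset\D$ are points $z_1,\dots,z_m\in E$ that minimize $\sum_{i\ne j}g(z_i,z_j)$. We write $B$ for their Blaschke product and $B_j$ for the same product without its $j$th factor.

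\begin{lemma}[\textbf{Blaschke Products}, cf.\ \cite{tsuji,fisher}]\label{lem:fekete}
\leavevmode
\begin{enumerate}
\item[(a)] If $I_E<\infty$, then $|B_j(z_j)|\ge e^{-mI_E}$ and $s_m([\mb k_{z_1},\dots,\mb k_{z_m}])\ge e^{-mI_E}/\sqrt m$.
\item[(b)] As $m\to\infty$, $\min_j\max_E|B_j|^{1/(m-1)}\to e^{-I_E}$. If $I_E<\infty$, then also $|B(a)|^{1/m}\to e^{-U_E(a)}$ for $a\in\D\setminus E$.
\item[(c)] Let $q=\sum_iq_iz^i$ be a monic polynomial with zeros in $\D$, and let $B_q$ be the Blaschke product with these zeros. Let $Y_q$ be the space, of dimension $\deg q$, of sequences with $\sum_iq_ix_{t+i}=0$ for all $t\ge0$. Then $\dist(\mb k_a,Y_q)=|B_q(a)|\,\|\mb k_a\|$. If the zeros $z_j$ are simple, the $\mb k_{z_j}$ span $Y_q$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Minimality gives $|B_j(z_j)|=\max_E|B_j|$, and $-\int\log|B_j|\,d\mu_E=\sum_{i\ne j}U_E(z_i)\le(m-1)I_E$. Pairing $\mb x=\sum_ic_i\mb k_{z_i}$ with $B_j$ gives $|c_jB_j(z_j)|\le\|\mb x\|$.

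(b) Let $\delta_m$ be the mean of $g(z_i,z_j)$ over $i\ne j$. It is also the mean over $j$ of $-\log|B_j(z_j)|/(m-1)$, and each of these numbers is at most $I_E$. Let $\mu$ be a weak limit of the empirical measures of the Fekete points along a subsequence. Testing against $\min(g,M)$ and letting $M\to\infty$ gives $I_E\le I(\mu)\le\liminf\delta_m$ along that subsequence. So $\delta_m\to I_E$, and $\mu=\mu_E$ if $I_E<\infty$. Both claims follow.

(c) The space $Y_q$ is the annihilator of $qH^2=B_qH^2$. The distance is thus the norm of the functional $f\mapsto f(a)$ on $B_qH^2$.
\end{proof}

For linear features $\mb z=\mb S\mb u$, let $\mu_k$ be the eigenvalues of $\bS_z=\mb S\bS_u\mb S^\top$. They are within a factor $\kappa$ of $s_k(\mb S)^2$. Put
\[
d_p(\lambda)=\sum_k\Big(\frac{\mu_k}{\mu_k+\lambda}\Big)^p,\qquad
A_\lambda(\bt)=\min_{\mb w}\ \|\bt-\mb S^\top\mb w\|^2+\lambda\|\mb w\|^2 .
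\]
The following is an in-expectation form of the usual random design analysis \cite{hkz}.

\begin{lemma}[\textbf{Linear Features}]\label{lem:ridge}
Suppose that $d_1(\lambda)\le\sqrt N$ and $\|\mb S\|^2/\lambda\le N^{O(1)}$. Then $\cV(\lambda)=\frac{\sigma^2}N(d_2+o(d_1))$, and for large $N$ we have $\cB^2(\bt,\lambda)\le2\kappa A_\lambda(\bt)$ for all $\bt$.
\end{lemma}
\begin{proof}
Let $\tilde{\mb z}=(\bS_z+\lambda\mb I)^{-1/2}\mb z$, with covariance $\mb M$ and sample covariance $\hat{\mb M}$. Then $\|\mb M\|\le1$ and $\Tr\mb M^p=d_p$. The matrix $\mb Q=(\mb I-\mb M+\hat{\mb M})^{-1}$ always satisfies $\|\mb Q\|\le1+\|\bS_z\|/\lambda\le N^{O(1)}$.

By \cite{kl}, for Gaussian samples with $\|\mb M\|\le1$ and $\max(1,\Tr\mb M)\le t\le N$, one has $\|\hat{\mb M}-\mb M\|=O(\sqrt{t/N})$ with probability at least $1-e^{-t}$. Take $t=\sqrt N$. We have $\cV=\frac{\sigma^2}N\E\Tr(\mb M\mb Q\hat{\mb M}\mb Q)$. On the good event $\|\mb Q\hat{\mb M}\mb Q-\mb M\|=O(N^{-1/4})$, and on its complement we use $\mb Q\hat{\mb M}\mb Q\preceq\mb Q$. This proves the variance formula.

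For the bias we may take $\bt$ real. Let $\mb w_\lambda$ be the population ridge solution, $e=\bt^\top\mb u-\mb w_\lambda^\top\mb z$ and $\gamma^2=\E e^2\le\kappa A_\lambda(\bt)$. Since $\E[\mb ze]=\lambda\mb w_\lambda$, the noiseless readout satisfies
\[
\hat{\mb w}-\mb w_\lambda=(\bS_z+\lambda\mb I)^{-1/2}\mb Q\boldsymbol\xi,\qquad \boldsymbol\xi=\tfrac1N\textstyle\sum_i\tilde{\mb z}_ie_i-\E[\tilde{\mb z}e].
\]
Hence $\cB\le\gamma+(\E\|\mb Q\boldsymbol\xi\|^2)^{1/2}$. Gaussian moments give $\E\|\boldsymbol\xi\|^2\le3d_1\gamma^2/N$ and $\E\|\boldsymbol\xi\|^4=O(d_1^2\gamma^4)$. Use $\|\mb Q\|\le2$ on the good event and Cauchy--Schwarz on its complement to get $\E\|\mb Q\boldsymbol\xi\|^2=o(\gamma^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
(i) Suppose that a probability measure $\mu$ has compact support in $\{\cC\le c\}$ and that $c<c'<1/I(\mu)$. The Borel sets
\[
D_M=\{a:\cE_\star(\bt_a)\le c'r_N\text{ for all }N\ge M\}
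\]
increase and cover the support of $\mu$. By inner regularity, some $D_M$ contains a compact set $E$ with $\mu(E)^2>c'I(\mu)$. Restricting $\mu$ to $E$ and normalizing shows that $\capa E>c'$.

Take $m=\lfloor\frac12(1-4\eta)\capa(E)\log N\rfloor$ Fekete points of $E$. By Lemma~\ref{lem:fekete}(a), their teachers satisfy the hypothesis of Proposition~\ref{prop:dim} for large $N$. Letting $\eta\downarrow0$ yields
\begin{equation}\label{eq:compact}
\sup_{a\in E}\cE_\star(\bt_a)\ge(\capa E-o(1))\,r_N ,
\end{equation}
which contradicts $E\subset D_M$.

(ii) We approximate each sublevel set by a subspace, make these subspaces nested, and let $\lambda$ select among them. Fix $\eta\in(0,1)$ and let $K_j=\{\Gamma\le j\eta\}$ for $1\le j\le J=\lfloor\sup\Gamma/\eta\rfloor+1$. These sets are compact, and $I_{K_j}\ge1/(j\eta)$.

By Lemma~\ref{lem:fekete}(b), or trivially if $K_j$ is finite, some Blaschke product of degree $k\ge1$ has modulus at most $e^{-k/((j+1)\eta)}$ on $K_j$. Multiply it by the product with conjugate zeros and take a power. This gives a real polynomial $q_j$ with
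\[
\deg q_j=\tfrac12(j+1)\eta\log N+O(1),\qquad |B_{q_j}|\le N^{-1/2}\ \text{ on }K_j .
\]
Let $Y_j$ be the truncation of $Y_{q_j}$ to $T$ coordinates. It has a real basis. By Lemma~\ref{lem:fekete}(c), $\dist(\bt_a,Y_j)=O(N^{-1/2})$ on $K_j$.

Set $V_J=Y_J$ and, going downwards, $V_j=\mb P_{j+1}Y_j$, where $\mb P_j$ is the real orthogonal projector onto $V_j$ and $\mb P_0=\mb 0$. The spaces $V_j$ are nested, $\dim V_j\le\deg q_j$, and
\[
\dist(\bt,V_j)\le\dist(\bt,V_{j+1})+\dist(\bt,Y_j).
\]
Since the $K_j$ increase, $\dist(\bt_a,V_j)=O(N^{-1/2})$ on $K_j$.

Let $n=\deg q_J$. Let $\mb S_0$ be the matrix of the ESN formed by the companion matrix $\mb W_0$ of $q_J$ and a cyclic vector $\mb w_0$. Its rows are a basis of $V_J$. Choose $\mb S\in\R^{n\times T}$ with
\[
\mb S^\top\mb S=\sum_{j=1}^JN^{-4j}(\mb P_j-\mb P_{j-1}).
\]
The row spaces agree, so $\mb S=\mb A\mb S_0$ with $\mb A$ invertible. Thus $\mb S$ is the matrix of the stable ESN $(\mb A\mb W_0\mb A^{-1},\mb A\mb w_0)$.

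For $a\in K$, take the least $j$ with $a\in K_j$, and take $\lambda=N^{-4j-2}$. Then $A_\lambda(\bt_a)=O(1/N)$, $d_1(\lambda)\le\dim V_j+o(1)$ and $j\eta\le\Gamma(a)+\eta$. Lemma~\ref{lem:ridge} gives $\cE(\bt_a,\lambda)\le(\Gamma(a)+3\eta)r_N$ on all of $K$ for large $N$. Finally let $\eta$ tend to zero slowly with $N$.
\end{proof}

The proof of \eqref{eq:compact} applies to any compact set of positive capacity. Together with part (ii) for constant $\Gamma$, it gives the minimax risk.

\begin{corollary}[\textbf{Minimax Risk over Feature Maps}]\label{cor:minimax}
For every nonempty, conjugation-invariant compact set $K\subset\D$,
\[
\inf_F\sup_{a\in K}\cE_\star(\bt_a)=(\capa K+o(1))\,\frac{\sigma^2\log N}{2N}.
\]
\end{corollary}

\subsection{Gaussian Reservoirs}

We now show that ordinary random reservoirs reach the bound of Theorem~\ref{thm:law}.

\begin{definition}[\textbf{Gaussian Reservoir}]\label{def:gauss}
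Fix $\alpha\in\R$, $r>0$ and $\psi\in[0,\pi/4]$, and put $\tau=\sin2\psi$. For each $n$, let $\mb G$ be an $n\times n$ matrix of independent standard Gaussians, let $\win$ be a unit vector independent of $\mb G$, and set
\[
\mb W=\alpha\mb I+r\mb X,\qquad \mb X=(\cos\psi\,\mb G+\sin\psi\,\mb G^\top)/\sqrt n .
\]
Let $E_0$ be the convex hull of $\{e^{i\phi}+\tau e^{-i\phi}:\phi\in\R\}$. We assume that the filled ellipse $E=\alpha+rE_0$ lies in $\D$ and that $\log n\asymp\log N$.
\end{definition}
\noindent
The set $E$ is the limiting spectrum. The i.i.d.\ reservoir is the case $\alpha=\tau=0$. A positive $\alpha$ models leaky integration, and $\tau=1$ gives a symmetric reservoir, for which $E$ is a segment. Put $\omega(a)=U_E(a)/I_E$. By \eqref{eq:ring}, $0<\omega<1$ on $\D\setminus E$.

\begin{theorem}[\textbf{Bias, Variance and Optimal Regularization}]\label{thm:gauss}
Almost surely over the reservoirs, for all $a\in\D\setminus E$ and $\beta>0$,
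\[
\cV(N^{-\beta})=(\beta\capa E+o(1))\,r_N,\qquad \cB^2(\bt_a,N^{-\beta})=N^{-\beta\omega(a)+o(1)},
\]
and
\[
\cE_\star(\bt_a)=\Big(\frac1{U_E(a)}+o(1)\Big)\,r_N .
\]
Every regularization that attains this asymptotic risk satisfies $\lambda=N^{-1/\omega(a)+o(1)}$. Moreover $\sup_{a\in E}\cE_\star(\bt_a)=(\capa E+o(1))\,r_N$, so the reservoir is minimax on $E$ among all feature maps.
\end{theorem}

\begin{proof}
Write $I=I_E$ and $\omega=\omega(a)$. Only the first two steps use the randomness of the reservoir.

\emph{Step 1: functions of $\mb W$.} We use Schultz's strong convergence theorem \cite{schultz}, applied to the symmetric and antisymmetric parts of $\mb G$. Almost surely, the norm of every polynomial in $\mb G/\sqrt n$ and its transpose converges to the norm of the same polynomial in a circular element and its adjoint. Realize the circular element as $\ell_1+\ell_2^*$, where $\ell_1,\ell_2$ are free creation operators. Then $\mb X$ corresponds to $x=v_1+v_2^*$, where
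\[
v_1=\cos\psi\,\ell_1+\sin\psi\,\ell_2,\qquad v_2=\sin\psi\,\ell_1+\cos\psi\,\ell_2
\]
are isometries with $v_2^*v_1=\tau$. For $0<|\zeta|<1$, the operator
\[
\zeta(\zeta^{-1}+\tau\zeta-x)=(1-\zeta v_2^*)(1-\zeta v_1)
\]
is invertible. The points $\zeta^{-1}+\tau\zeta$ fill the complement of $E_0$, so the spectrum of $\alpha+rx$ lies in $E$.

Some fixed power of $\alpha+rx$ therefore has norm below one. It follows that $\|\mb W^t\|=O(\chi^t)$ for some $\chi<1$, uniformly in large $n$. Convergence of norms then extends from polynomials to every $f$ analytic near $\overline\D$. The spectral radius formula for $f(\alpha+rx)$ and submultiplicativity give, for each fixed such $f$ and each $s>\max_E|f|$,
\begin{equation}\label{eq:power}
\|f(\mb W)^p\|=O(s^p)\qquad\text{uniformly in $p$ and in large $n$}.
\end{equation}
The operator $\mb S_\infty\colon\mb f\mapsto f(\mb W)\win$ on $\ell^2$ has norm $O(1)$ and differs negligibly from $\mb S$.

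\emph{Step 2: poles in $E$ have small readouts.} We claim that, uniformly in $z\in E$, there is $\mb v_z\in\mathbb C^n$ such that
\begin{equation}\label{eq:cheap}
\|\mb v_z\|\le N^{o(1)}\qquad\text{and}\qquad\|\bt_z-\mb S^\top\mb v_z\|\ \text{ is negligible}.
\end{equation}
We use a Householder reduction, as in \cite{trotter}. By orthogonal invariance, take $\win=\mb e_1$. Let $\mb c$ be the first column of $\sqrt n\,\mb X$ below the diagonal. The first row to the right of the diagonal is $\tau\mb c+\sqrt{1-\tau^2}\,\mb g$, where $\mb c$ and $\mb g$ are independent standard Gaussian vectors. The remaining block is independent of both and invariant in law under orthogonal conjugation. Rotate $\mb c$ onto the first coordinate of this block, and iterate.

This conjugates $\mb X$, while fixing $\mb e_1$, to an upper Hessenberg matrix $\mb H$. The entry $\sqrt nH_{j+1,j}$ has the chi distribution with $n-j$ degrees of freedom. The differences $H_{j,j+1}-\tau H_{j+1,j}$, and all other entries on or above the diagonal, are centered Gaussians of variance at most $2/n$. Let $\ell$ be the unilateral shift, $\mb J=\ell+\tau\ell^*$ and $M=\lceil\log^2n\rceil$. By Borel--Cantelli, the leading $M\times M$ block $\boldsymbol\Delta$ of $\mb H-\mb J$ almost surely satisfies $\|\boldsymbol\Delta\|\le Mn^{-1/3}$ for large $n$.

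Define $P_{-1}=0$, $P_0=1$ and $P_{t+1}(z)=zP_t(z)-\tau P_{t-1}(z)$. Their generating function is $(1-\zeta z+\tau\zeta^2)^{-1}$. Factoring it as in Step 1 gives $P_t(\mb J)=\sum_{j\le t}\ell^{t-j}(\tau\ell^*)^j$. Hence $P_t(\mb J)\mb e_1=\mb e_{t+1}$ and $\|P_t(\mb J)\|\le t+1$. The scalar factorization and the maximum principle give $|P_t|\le t+1$ on $E_0$.

For $t<M$, the vectors $\mb p_t=P_t(\mb H)\mb e_1$ are supported on the first $M$ coordinates, and the recurrence gives
\[
\mb p_t=\mb e_{t+1}+\sum_{s<t}P_{t-1-s}(\mb J)\,\boldsymbol\Delta\,\mb p_s .
\]
By induction, $\|\mb p_t-\mb e_{t+1}\|\le2M^3n^{-1/3}$ for large $n$. So $[P_t(\mb X)\win]_{t<M}$ has least singular value at least $1/2$. For $z=\alpha+rz_0\in E$, we can therefore solve
\[
\mb v_z^\top P_t(\mb X)\win=P_t(z_0)\quad(t<M)\qquad\text{with}\quad\|\mb v_z\|\le2M^{3/2}.
\]
By linearity, $\mb v_z^\top\mb W^t\win=z^t$ for $t<M$. The later lags are negligible by Step 1. This proves \eqref{eq:cheap}.

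\emph{Step 3: variance.} Fix a small $\eta>0$. Lemma~\ref{lem:fekete}(b) gives a Blaschke product $B_0$, of a fixed degree $k_0$, with
\begin{equation}\label{eq:B0}
\max_E|B_0|<e^{-k_0I(1-\eta)},\qquad |B_0(a)|\ge e^{-k_0I(\omega+\eta)} .
\end{equation}
The subspace $B_0^pH^2$ has codimension $pk_0$, and on it $\mb S_\infty$ has norm at most $\|B_0(\mb W)^p\|\,\|\mb S_\infty\|$. This is the rational function argument of \cite{bt}. By \eqref{eq:power}, $s_k(\mb S)=O(e^{-kI(1-\eta)})$ for all $k$.

Conversely, for $k=O(\log N)$, apply \eqref{eq:cheap} to $k$ Fekete points of $E$. Lemma~\ref{lem:fekete}(a) gives $s_k(\mb S^\top[\mb v_{z_1},\dots,\mb v_{z_k}])\ge e^{-kI}/(2\sqrt k)$, so $s_k(\mb S)\ge e^{-kI}N^{-o(1)}$. Since $\eta$ is arbitrary, both $d_1(N^{-\beta})$ and $d_2(N^{-\beta})$ equal $(\beta+o(1))\log N/(2I)$. Lemma~\ref{lem:ridge} gives the variance.

\emph{Step 4: upper bound on the bias.} Take $m=\lceil\beta\log N/(2I)\rceil$ Fekete points of $E$, and let $\sum_jc_j\mb k_{z_j}$ be the projection of $\mb k_a$ onto the span of the $\mb k_{z_j}$. By Lemma~\ref{lem:fekete}, the error has norm $|B(a)|\,\|\mb k_a\|=N^{-\beta\omega/2+o(1)}$. Pairing the error with $B_j$ gives
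\[
|c_j|\,e^{-mI}\le|B_j(a)|+|B(a)|\,\|\mb k_a\|=O(|B(a)|),
\]
because $a$ is at positive distance from $E$. The readout $\sum_jc_j\mb v_{z_j}$ thus has norm at most $N^{\beta(1-\omega)/2+o(1)}$, and
\begin{equation}\label{eq:A}
A_{N^{-\beta}}(\bt_a)\le N^{-\beta\omega+o(1)} .
\end{equation}
Lemma~\ref{lem:ridge} gives the same bound for $\cB^2$.

\emph{Step 5: lower bound on the bias.} Let $\lambda\ge N^{-\beta}$, and let $\hat{\mb w}$ be the noiseless readout. Comparing its objective with that of a deterministic readout gives $\lambda\,\E\|\hat{\mb w}\|^2\le\kappa A_\lambda(\bt_a)$. Since $A_\lambda/\lambda$ is nonincreasing, \eqref{eq:A} yields $\E\|\hat{\mb w}\|^2\le N^{\beta(1-\omega)+o(1)}$.

Fix $\beta'>\beta$, and let $f$ be a power of $B_0$ of degree $\beta'\log N/(2I)+O(1)$. Take root mean squares in the identity
\[
f(a)=\mb f^\top(\mb k_a-\mb S_\infty^\top\hat{\mb w})+\hat{\mb w}^\top f(\mb W)\win .
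\]
By $\|\mb f\|=1$, \eqref{eq:power} and \eqref{eq:B0}, we get
\[
N^{-\beta'(\omega+\eta)/2-o(1)}\le\sqrt\kappa\,\cB(\bt_a,\lambda)+N^{\beta(1-\omega)/2-\beta'(1-\eta)/2+o(1)},
\]
where the last term absorbs the truncation errors. That term is of smaller order than the left side once $2\beta'\eta<(\beta'-\beta)(1-\omega)$. Letting $\eta\downarrow0$ and then $\beta'\downarrow\beta$ gives
\begin{equation}\label{eq:biaslow}
\inf_{\lambda\ge N^{-\beta}}\cB^2(\bt_a,\lambda)\ge N^{-\beta\omega-o(1)} .
\end{equation}

\emph{Step 6: tuning.} The variance equals $\frac{\sigma^2}N\E\Tr[\bS_z\hat\bS_z(\hat\bS_z+\lambda\mb I)^{-2}]$, where $\hat\bS_z$ is the sample covariance, so it is nonincreasing in $\lambda$. Let $\beta<1/\omega$. By \eqref{eq:biaslow}, every $\lambda\ge N^{-\beta}$ has $\cB^2/r_N\to\infty$, while every smaller $\lambda$ has variance at least $(\beta/I-o(1))r_N$. If instead $\beta>1/\omega$, then $\lambda=N^{-\beta}$ has risk $(\beta/I+o(1))r_N$, and no smaller $\lambda$ does asymptotically better. Since $\omega I=U_E(a)$, this determines $\cE_\star$ and the exponent of the optimal $\lambda$.

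On $E$, \eqref{eq:cheap} gives $A_{N^{-\beta}}\le N^{-\beta+o(1)}$ uniformly. Letting $\beta\downarrow1$ gives the upper bound in the last claim, and Corollary~\ref{cor:minimax} gives the lower bound.
\end{proof}

\begin{corollary}[\textbf{Gaussian Reservoirs Cannot Be Dominated}]\label{cor:pareto}
Let $E$ be as in Definition~\ref{def:gauss}. If a sequence of feature maps has $\cC\le1/U_E$ on $\D\setminus E$, then $\cC=1/U_E$ there, outside a set of capacity zero.
\end{corollary}
\begin{proof}
Let $c>\capa E$. By \eqref{eq:ring}, the set $\{U_E\ge1/c\}$ has capacity $c$. Its minimizing measure $\mu$ has potential $\min(U_E,1/c)$ and is carried by the curve $\{U_E=1/c\}$, on which $\cC\le c$. Suppose that $\{\cC\le c<1/U_E\}$ contains the compact support of a probability measure $\mu'$ of finite energy. Since $\int U_E\,d\mu'<1/c$,
\[
I((1-t)\mu+t\mu')=\frac{(1-t)^2}c+2t(1-t)\int U_E\,d\mu'+t^2I(\mu')<\frac1c
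\]
for small $t>0$. This contradicts Theorem~\ref{thm:law}(i). So the Borel set $\{\cC\le c<1/U_E\}$ has capacity zero, and so does its union over rational $c>\capa E$. That union contains every point of $\D\setminus E$ where $\cC<1/U_E$.
\end{proof}

\subsection{Teachers of Every Memory Length}

So far the poles stayed away from the unit circle. We now allow all $\rho\in[0,1]$ at once, with normalized teachers $\bar\bt_\rho=\bt_\rho/\|\bt_\rho\|$. The geometric spacing of poles used below goes back to Newman \cite{newman}; see also \cite{cao}.

\begin{theorem}[\textbf{Sharp Risk for Unrestricted Memory}]\label{thm:long}
If $\log T\asymp\log N$, then
\[
\inf_F\sup_{0\le\rho\le1}\cE_\star(\bar\bt_\rho)=(1+o(1))\,\frac{\sigma^2\log T\,\log N}{\pi^2N}.
\]
This value is attained by a linear ESN with diagonal $\mb W$ and $(1+o(1))\pi^{-2}\log T\log N$ neurons.
\end{theorem}
\begin{proof}
Fix a small $\eta>0$. For $\rho=\tanh x$ and $\rho'=\tanh x'$,
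\[
|b(\rho,\rho')|=\tanh|x-x'|,\qquad \frac{\mb k_\rho^\top\mb k_{\rho'}}{\|\mb k_\rho\|\,\|\mb k_{\rho'}\|}=\sech(x-x').
\]

\emph{Lower bound.} Let $h=\pi^2/(2(1-\eta)\log N)$, and take the poles $\rho_j=\tanh(jh)$ with $0\le jh\le\frac{1-\eta}2\log T$. Their number is $(1-\eta)^2\pi^{-2}\log T\log N+O(1)$. Since $1-\rho_j\ge T^{-1+\eta}$, truncation at lag $T$ is negligible. Use $\sech x=\frac12\int_\R e^{i\xi x}\sech(\pi\xi/2)\,d\xi$, keep only $|\xi|\le\pi/h$, and apply Parseval's identity. This gives
\[
\sum_{j,k}c_j\bar c_k\sech((j-k)h)\ge\frac\pi h\sech\Big(\frac{\pi^2}{2h}\Big)\|\mb c\|^2\ge N^{-1+\eta}\|\mb c\|^2 .
\]
So Proposition~\ref{prop:dim} applies, with $\eta/3$ in place of $\eta$. Now let $\eta\downarrow0$.

\emph{Upper bound.} Since $\int_0^\infty\log\coth s\,ds=\pi^2/8$, we can fix $R$ with $\int_0^R\log\coth s\,ds>(1-\eta)\pi^2/8$. Let $h=(1-\eta)\pi^2/(2\log N)$, and take the poles $\tanh(jh)$ with $-R\le jh\le\frac12\log T+1+R$. Let $B$ be their Blaschke product.

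If $0\le\rho=\tanh x\le e^{-1/T}$, then $0\le x\le\frac12\log T+1$. On either side of $x$, the $i$th nearest grid point is within $ih$ of $x$ for $i\le R/h$. So for large $N$,
\[
-\log|B(\rho)|\ge\frac2h\int_h^R\log\coth s\,ds\ge\tfrac12\log N .
\]
Also $\|\bt_\rho\|^2\ge(1-e^{-2})\|\mb k_\rho\|^2$. By Lemma~\ref{lem:fekete}(c), $\bar\bt_\rho$ is within $O(N^{-1/2})$ of the span of the teachers with the chosen poles.

For $\rho=e^{-s/T}$ with $0\le s\le1$, add the $J=\lceil\log N\rceil$ poles $e^{-j/(JT)}$, $1\le j\le J$. For each $t<T$, Lagrange interpolation of $s\mapsto e^{-st/T}$ at the nodes $j/J$ has error at most $1/J!$, and its weights do not depend on $t$. Since $\|\bt_\rho\|\ge\sqrt T/e$, the distance from $\bar\bt_\rho$ to the span is again $O(N^{-1/2})$.

Put all these poles on the diagonal of $\mb W$ and let $\win=(1,\dots,1)^\top$. Then $n=(1+o(1))\log T\log N/((1-\eta)\pi^2)$. Let $k\le n$ be the rank of $\mb S$. As $\lambda\downarrow0$, the readout converges to the least squares readout and is dominated by it in norm. The population residual has variance $\gamma^2=O(1/N)$ and is independent of the Gaussian features. The mean of the inverse Wishart distribution therefore gives the limiting excess risk
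\[
\gamma^2+(\gamma^2+\sigma^2)\frac k{N-k-1}\le(1+o(1))\frac{\sigma^2n}N .
\]
Let $\eta$ tend to zero slowly with $N$.
\end{proof}

\section{Insights and Examples}

\subsection{Can Another Feature Map Beat the Standard ESN?}

For the i.i.d.\ reservoir of radius $r$, Theorem~\ref{thm:gauss} gives
\[
\cC(a)=\frac1{\log(1/|a|)},\qquad r<|a|<1 .
\]
This does not depend on $r$: once $\lambda$ is tuned, every radius below $|a|$ has the same leading risk. By Corollary~\ref{cor:pareto}, a feature map that improves this constant on a set of positive capacity is worse at some other pole.

The trade-off can be quantified. The uniform measure on the circle $|a|=\rho$ has potential $\log(1/\rho)$ on that circle. Hence a Borel subset of normalized length $p$ has capacity at least $p/\log(1/\rho)$. By Theorem~\ref{thm:law}(i), \emph{at a given damping $\rho>r$, no feature map gains a factor $s$ over the i.i.d.\ reservoir on more than a fraction $1/s$ of the frequencies.}

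\subsection{Is Long Memory an Obstacle?}

The geometric teachers of \cite{source} occupy a single frequency, so large gains are possible on them. Consider poles in $[0,\rho]$, with memory length $L=1/(1-\rho)$. Theorem~\ref{thm:gauss} gives the following worst-case learning constants. Here $\mathsf K$ is the complete elliptic integral as a function of the modulus, and the last row uses the classical modulus of the Gr\"otzsch ring \cite{lehto}.
\begin{center}
\begin{tabular}{lllll}
\hline
Reservoir & Spectrum $E$ & Constant & $L\to\infty$ & $L=100$\\
\hline
i.i.d. & disc of radius $r<\rho$ & $=1/\log(1/\rho)$ & $L$ & $99.5$\\
leaky i.i.d. & disc with diameter $[0,\rho]$ & $\le1/\operatorname{arcosh}(1/\rho)$ & $\sqrt{L/2}$ & $7.04$\\
leaky symmetric & $[0,\rho]$ & $=\frac{2\mathsf K(\rho)}{\pi\mathsf K(\sqrt{1-\rho^2})}$ & $\frac2{\pi^2}\log(8L)$ & $1.35$\\
\hline
\end{tabular}
\end{center}
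By Corollary~\ref{cor:minimax}, the last row is optimal among all feature maps. Symmetric reservoirs are known to be poor at recalling individual past inputs \cite{couillet,verzelli}, yet they are the best choice for these teachers.

The gap is larger when memory grows with $T\asymp N$. Let $\bS_u=\mb I$ and let $\mb S^\top\mb S$ be diagonal. This covers ridge regression and the exponentially weighted kernel by which \cite{source} describes ESNs. The risk on $\bar\bt_1$ is then invariant under sign changes of the teacher's coordinates. Being quadratic in the teacher, it equals the mean risk under the prior $\mathcal N(\mb 0,\mb I/T)$. It depends on the noise only through $\sigma^2$, so it is at least the Bayes risk for Gaussian noise. With $\mb U$ the matrix of the $N$ training inputs, Jensen's inequality gives
\[
\cE_\star(\bar\bt_1)\ge\E\Tr(T\mb I+\mb U^\top\mb U/\sigma^2)^{-1}\ge\frac{\sigma^2T}{\sigma^2T+N}.
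\]
Both kernels thus have worst-case excess risk of order one, whereas the ESN of Theorem~\ref{thm:long} achieves $(1+o(1))\sigma^2\log^2N/(\pi^2N)$.

\subsection{How Should the Regularization Scale?}

For the i.i.d.\ reservoir and $r<|a|<1$, Theorem~\ref{thm:gauss} gives
\[
\lambda_\star=N^{-\log r/\log|a|+o(1)} .
\]
The exponent is the ratio of the decay rates of the reservoir and the teacher, and it exceeds one. The rule $\lambda=(T/N)\,\mathrm{SNR}$ of \cite[Corollary 2]{source} is therefore not optimal for these reservoirs and teachers, even with isotropic inputs. When $T\asymp N$ it is of constant order, and \eqref{eq:biaslow} with $\beta\downarrow0$ shows that its excess risk is at least $N^{-o(1)}$. The optimum is of order $\log N/N$.

\section{Concluding remarks}

For teachers with a single pole, Green capacity determines which risks a fixed feature map with a ridge readout can achieve. Nonlinear features do not relax this constraint, nor do extra neurons or oracle tuning. Gaussian reservoirs meet it with equality, and the shape of their spectrum decides which teachers they favor.

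Our results are of leading order in $\log N$, so moderate sample sizes may show sizable corrections. They assume independent Gaussian input sequences and positive regularization. For poles inside the limiting spectrum we have determined only the worst-case constant. The pointwise constant there, training on a single trajectory, and nonlinear teachers are not treated here.

\end{document}
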